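# Fair Correlation Clustering Below Factor Two

Claude

*Autonomous unpublished manuscript*

**Abstract.** A clustering of colored vertices is fair if every cluster reproduces the color proportions of the whole input. Casel, Friedrich, Schirneck, and Wietheger asked whether good approximations for Fair Correlation Clustering require special color distributions. The best published ratio for $k$ colors is $O(k^{3.81})$, and even for two equally frequent colors it exceeds 3.

We give a randomized polynomial-time $(2-\delta)$-approximation for an absolute constant $\delta>0$. It works on all graphs, with any number of colors in any ratio, and its output is exactly fair. Fairness thus escapes the factor-2 barrier that holds for pairwise constraints under the Unique Games Conjecture.

Exact proportions are essential. With lower and upper bounds on the share of each color, the problem is NP-hard to approximate within $n^{1-\gamma}$ for every $\gamma>0$.

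## 1 Introduction

Chierichetti, Kumar, Lattanzi, and Vassilvitskii [15] model a sensitive attribute by coloring the objects to be clustered. They require every cluster to be fair in the following sense.

**Definition (Fair Set).** Let $V_1,\dots,V_k$ be the color classes of $V$. A non-empty set $S\subseteq V$ is *fair* if $|S\cap V_i|/|S|=|V_i|/|V|$ for all $i$.

Correlation Clustering [7] asks for a partition of a graph that minimizes the number of edges between clusters plus the number of non-edges inside clusters. Fair Correlation Clustering admits only partitions into fair sets.

The first approximation ratios [1, 2] grow with the number of colors and with their imbalance. Friggstad and Mousavi [20] obtained 6.18 for two colors in a ratio of $1:1$. Casel, Friedrich, Schirneck, and Wietheger [11] asked whether such restrictions on the distribution are unavoidable. They studied forests, where they proved NP-hardness and gave a PTAS. We answer their question on general graphs.

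### 1.1 Related Work

The closest results are due to Chakraborty et al. [12, 13], who repair an unfair clustering. This gives constant ratios for two colors, $O(k^{1.6}\log^{2.81}k)$ for $k$ equally frequent colors, and $O(k^{3.81})$ in general. For the color ratio $1:1$, it turns an unfair $\alpha$-approximation into a fair $(2\alpha+1)$-approximation. Ahmadian and Negahbani [3] allow the fairness constraints to be violated.

Without fairness, Cohen-Addad, Lee, and Newman [17] were the first to go below 2. The cluster LP of Cao et al. [9] has since led to a ratio just below $4/3$ [5, 21]. With must-link and cannot-link constraints, no ratio below 2 is possible under the Unique Games Conjecture [6, 10].

We build on several known ideas:

- random pivots [4] and the round-or-cut method, as used in [16];
- contention resolution between independently sampled sets [18];
- localization followed by weak regularity, which García-Soriano and Schohn [21] use to find a single unconstrained cluster;
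- the stepwise improvement of a predictor, as in multicalibration [24].

Azizeddin and Kipouridis [5] also derive a global charging inequality from local optimality. Their moves change a fractional solution, whereas ours change which clusters are sampled together.

## 2 Contribution

### 2.1 Arbitrary Color Distributions

**Theorem 1.** *There are an absolute constant $\delta>0$ and a randomized polynomial-time algorithm that, given any colored graph, outputs a fair clustering. With high probability, its cost is at most $2-\delta$ times the minimum cost of a fair clustering.*

| Color ratio | Previous bound | Theorem 1 |
|---|---|---|
| $1:1$ | just below $11/3$ [5, 12] | $2-\delta$ |
| $c_1:c_2$ | $O(1)$ [12] | $2-\delta$ |
| $1:\dots:1$ | $O(k^{1.6}\log^{2.81}k)$ [13] | $2-\delta$ |
| $c_1:\dots:c_k$ | $O(k^{3.81})$ [13] | $2-\delta$ |

Neither $\delta$ nor the exponent of the running time depends on the colors.

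### 2.2 Outline of the Proof

We sample clusters from a relaxation, give every contested vertex to one of them, and fill the resulting holes with leftover vertices. An edge lost in this process costs 2: it is cut, and a non-edge may take its place. We need the total loss to stay below the optimum.

To limit conflicts, clusters carry *labels*, and clusters with the same label are sampled jointly and disjointly. A potential measures how well the label of each vertex can be predicted. A *move* gives one common label to all clusters through a pivot vertex.

The central inequality, Lemma 9, bounds the loss of an edge by its fractional cost plus the potential that moves gain along it. A non-edge destroys at most as much potential as it costs. So either the loss is at most the optimum, up to a small error, or moves improve the prediction. The latter can happen only a constant number of times. The inequality has slack unless the solution is nearly integral, and a second kind of move handles that case.

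### 2.3 Relaxed Fairness

Bera et al. [8] relax fairness to lower and upper bounds on the share of each color. Casel et al. [11] showed that this does not remove NP-hardness. In terms of approximation, it makes the problem much harder.

**Theorem 2.** *For every $\gamma>0$, it is NP-hard to approximate Relaxed Fair Correlation Clustering within $n^{1-\gamma}$, even on disjoint unions of cliques with at most $n^\gamma$ colors.*

### 2.4 Summary and Outlook

Every exact color distribution admits a ratio below 2, while general relaxed bounds admit no ratio polynomial in $k$ unless P = NP. Our $\delta$ is tiny and the exponent of the running time is huge, so the algorithm is not practical. The optimal ratio for exact fairness remains open.

## 3 Preliminaries

### 3.1 Notation

The graph $G=(V,E)$ has $n$ vertices and $m$ edges, of which $m(P)$ lie inside $P\subseteq V$. Open and closed neighborhoods are $N(v)$ and $N[v]$. The cluster of $v$ in a partition $\mathcal P$ is $\mathcal P[v]$. We write $z^+=\max(z,0)$, and $\mathbf 1_R$ for a unit vector. A *subdistribution* is a non-negative vector with sum at most 1.

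The color ratio is $c_1:\dots:c_k$ with $\gcd(c_1,\dots,c_k)=1$, and $d=\sum_i c_i$. The color counts of a fair set thus form a positive integer multiple of $(c_1,\dots,c_k)$.

We use a small constant $\varepsilon>0$, chosen last, and put $\Lambda=\lceil \exp(4/\varepsilon)\rceil$ and $\varepsilon'=\varepsilon/\Lambda$. Constants in $O(\cdot)$ and $\Omega(\cdot)$ are absolute, while those in $O_\varepsilon(\cdot)$ may depend on $\varepsilon$. To *guess* means to try polynomially many possibilities.

### 3.2 Problem Definitions

The cost of a partition is $\operatorname{cost}(\mathcal P)=\frac12\sum_v|N[v]\,\triangle\,\mathcal P[v]|$.

> **Fair Correlation Clustering**
> **Input:** A colored graph.
> **Task:** Find a minimum-cost partition into fair sets.

> **Relaxed Fair Correlation Clustering**
> **Input:** A colored graph and, for each color $i$, a closed rational interval in $(0,1)$ containing $|V_i|/n$.
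> **Task:** Find a minimum-cost partition in which the share of each color in each cluster lies in its interval.

Fix an optimal fair clustering $\mathcal O$ of cost $\mathrm{opt}$. If $\mathrm{opt}=0$, it consists of the connected components. So we assume $\mathrm{opt}\ge1$ and guess its value.

### 3.3 Tools

1. Unfair Correlation Clustering has a polynomial-time 4-approximation [14].
2. *Weak regularity* [19]. For $W\in[0,1]^{U\times U}$ and fixed $\gamma>0$, one can find in randomized polynomial time $O(\gamma^{-2})$ sets $S_i,T_i\subseteq U$ and numbers $d_i$ with $|a^\top Wb-\sum_i d_i\,a(S_i)b(T_i)|\le\gamma|U|^2$ for all $a,b\in[0,1]^U$.
3. *Online gradient ascent* [25]. For affine payoffs on a box, with polynomially bounded dimension, side lengths, and coefficients, any inverse-polynomial average regret is reached in polynomially many rounds.
4. *Ellipsoid method* [23]. Suppose each queried point of an explicit polytope is answered by a violated inequality of polynomial bit length. After polynomially many queries, these inequalities exclude the whole polytope.

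All our cuts have polynomially bounded coefficients and are violated by an inverse-polynomial margin. They can therefore be weakened slightly and rounded to polynomial bit length.

## 4 Structural Insights

### 4.1 Bags

A *bag* $(P,s)$ has a *capacity* $s\le n$, which is a positive multiple of $d$, and a vertex set $P$ with at most $c_is/d$ vertices of each color $i$. For a family $\mathcal B$ of disjoint bags with total capacity $S$, let

$$\chi=m-\sum m(P),\qquad \psi=\sum\Big(\tbinom s2-m(P)\Big),$$

$$\operatorname{cost}(\mathcal B)=\chi+\psi+\frac{(n-S)(d-1)}2=m+\frac{n(d-1)}2+\sum\Big(\frac{s(s-d)}2-2m(P)\Big).\tag{1}$$

This extends the cost formula for equal cluster sizes in [11].

**Lemma 3.** *We always have $\operatorname{cost}(\mathcal B)\ge0$. If $S\le n$, a fair clustering of cost at most $\operatorname{cost}(\mathcal B)$ can be found in polynomial time.*

*Proof.* First, $\psi\ge\sum\big(\binom s2-\binom{|P|}2\big)\ge(S-n)(d-1)/2$. If $S\le n$, fill each bag to a fair set of size $s$ with unused vertices, and split the rest into fair sets of size $d$. Formula (1) counts the pairs inside these clusters exactly and can only undercount the edges inside them. ∎

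### 4.2 Scales

Cut $\{1,\dots,n\}$ into intervals at the points $\Lambda^{i+\theta}$, $i\in\mathbb Z$, for a shift $\theta\in[0,1)$. The *scale* of a number is the least integer in its interval. The scale $\omega_v$ of a vertex is that of $|N[v]|$, and the scale of a bag is that of its capacity. Degrees and capacities of scale $\omega$ are below $\Lambda\omega$.

Call $v$ *misplaced* if $|N[v]|$ and $|\mathcal O[v]|$ have different scales. For a random shift, two numbers $a\le b$ are separated with probability at most $\ln(b/a)/\ln\Lambda\le(b-a)/(a\ln\Lambda)$. Hence some shift satisfies

$$\sum_{v\text{ misplaced}}\min(|N[v]|,|\mathcal O[v]|)\le\frac{2\,\mathrm{opt}}{\ln\Lambda}\le\frac{\varepsilon\,\mathrm{opt}}2 .$$

We guess it. Let $\mathcal B^*$ contain, for each $O\in\mathcal O$, the bag of capacity $|O|$ formed by the vertices of $O$ that are not misplaced. Empty bags are omitted. Then

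$$\operatorname{cost}(\mathcal B^*)\le(1+\varepsilon)\mathrm{opt},\qquad \sum_{v\text{ misplaced}}\omega_v\le3\,\mathrm{opt}.\tag{2}$$

From now on, every bag contains only vertices of its own scale.

Compute an unfair clustering $\mathcal H$ of cost at most $4\,\mathrm{opt}$, and put $D_v=|\mathcal H[v]\triangle\mathcal O[v]|$. The triangle inequality gives $\sum_vD_v\le10\,\mathrm{opt}$. For a bag of scale $\omega$, let $\operatorname{dist}(P)=\min_{K\in\mathcal H}|P\triangle K_\omega|$, where $K_\omega$ is the set of vertices of scale $\omega$ in $K$. A bag coming from $O$ has $\omega\le|O|$ and $\operatorname{dist}(P)\le D_v$ for all $v\in O$. Therefore

$$\sum_{(P,s)\in\mathcal B^*}\omega\cdot\operatorname{dist}(P)\le10\,\mathrm{opt}.\tag{3}$$

### 4.3 Calm Vertices

A cluster $K\in\mathcal H$ is an *atom* if $\sum_{v\in K}|N[v]\triangle K|\le0.01|K|^2$ and its color counts are within $\ell_1$-distance $0.01|K|$ of those of a fair set. A non-isolated vertex $w$ is *calm* if it lies in an atom $K$ and $|N[w]\triangle K|\le0.01|K|$. A cluster or bag of size or capacity $s$ is *small for $w$* if $s-1\le\frac32\deg w$.

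**Lemma 4.** *The degrees of the vertices that are not calm sum to $O(\mathrm{opt})$. If $w$ is calm and $\mathcal O[w]$ is not small for $w$, then $\mathcal O$ cuts at least $0.01\deg w$ edges at $w$.*

*Proof.* For $v\in K\in\mathcal H$, we have $\deg v\le|K|+|N[v]\triangle K|$. If $v$ is neither isolated nor calm, then $|K|\le100|N[v]\triangle K|$, or this holds on average over $K$, or $|K|\le100D_v$. Summing gives the first claim.

Suppose the second claim fails for $w\in K$, and let $O=\mathcal O[w]$. Then $|O|\ge1.23|K|$ and $|K\setminus O|\le0.03|K|$. So $O$ contains a fair set $S$, with the color counts from the definition of an atom, such that $|K\setminus S|\le0.04|K|$ and $|S\setminus K|\le0.05|K|$.

The set $S'=O\setminus S$ is fair, and $|S'|\ge0.2|K|$. The number of edges between $S$ and $S'$ is at most

$$0.05|K||S'|+0.04|K|^2+0.01|K|^2\le0.3|K||S'|<\tfrac12|S||S'|.$$

Splitting $O$ would lower the cost, a contradiction. ∎

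## 5 Relaxation and Rounding

### 5.1 Labels and Forecasts

Define the convex function

$$f(z)=\begin{cases}\frac23z^2&z\le\frac12,\\ z-\frac13&z>\frac12,\end{cases}$$

and let $f'(z)$ be $\frac43z$ for $z\le\frac12$ and 1 otherwise. For subdistributions $p,q$ over a set of labels, put

$$F(q)=\sum_Rf(q_R),\qquad \operatorname{pen}(p,q)=\tfrac23-F(p)-\sum_Rf'(p_R)(q_R-p_R).$$

This *penalty* is affine in $q$. By convexity, $\operatorname{pen}(p,q)\ge\operatorname{pen}(q,q)=\frac23-F(q)\ge0$.

A label $h$ is the *home* of $p$ if $p_h>\frac12$. Direct substitution gives $\operatorname{pen}\le2$ and $\operatorname{pen}(p,\mathbf 1_R)=O(1-p_R)$. It also gives $\operatorname{pen}(p,0)\ge\frac23$, and $\operatorname{pen}(p,\mathbf 1_R)\ge\frac23(1-p_R)^2\ge\frac16$ if $R$ is not the home. Hence

$$1-q_h\le6\operatorname{pen}(p,q),\tag{4}$$

where $h$ is the home of $p$, and $q_h$ is read as 0 if there is none.

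A *state of level $j$* consists of polynomially many labels $R$ with scales $\omega_R$, and of a *forecast* $p_v$ for each vertex. The forecast is a subdistribution over labels of scale $\omega_v$. We always have $j=O_\varepsilon(1)$. A *configuration* of $R$ is a family of at most $j$ disjoint bags of scale $\omega_R$. Its *profile* $\mathbf s$ is the multiset of their capacities, with sum $|\mathbf s|$.

A *labeling* of $\mathcal B^*$ distributes its bags into one configuration per label. It determines a 0/1-vector $\sigma^*$ with the following coordinates.

- $q_{vR}$: vertex $v$ is in a bag labeled $R$.
- $y_{uw,R}$: edge $uw$ is inside a bag labeled $R$.
- $\pi_{R,\mathbf s}$: label $R$ has profile $\mathbf s$.
- $\hat q_{wR}$ and $\hat y_{wu,R}$, for calm $w$ and $u\in N(w)$: like $q$ and $y$, but counting only bags that are small for $w$.

For a fractional vector $\sigma$ with these coordinates, let $x_{uw}=1-\sum_Ry_{uw,R}$ and

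$$\Phi(p,\sigma)=\sum_v\omega_v\operatorname{pen}(p_v,q_v).$$

The quantities $S$, $\chi$, $\psi$, and cost extend affinely to $\sigma$, with $\chi=\sum_{uw\in E}x_{uw}$.

Section 7 defines thresholds $\Phi_j\le50\,\mathrm{opt}$. A state is *valid* if some labeling has $\Phi(p,\sigma^*)\le\Phi_j$. In that case we fix such a labeling. The algorithm does not know it.

Given numbers $\bar s_R$, let $\mathcal K$ be the polytope of non-negative vectors satisfying these constraints:

- **(K1)** $q_v$ is a subdistribution over labels of scale $\omega_v$, each $\pi_R$ is a distribution, $y_{uw,R}\le\min(q_{uR},q_{wR})$, and $\sum_vq_{vR}\le j\Lambda\omega_R$.
- **(K2)** $S\le n$ and $\operatorname{cost}(\sigma)\le(1+\varepsilon)\mathrm{opt}$.
- **(K3)** $\Phi(p,\sigma)\le\Phi_j$.
- **(K4)** $\sum_{R,\mathbf s}\pi_{R,\mathbf s}\,\omega_R^2(|\mathbf s|-\bar s_R)^2\le\varepsilon'^3\mathrm{opt}^2$.
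- **(K5)** For calm $w$: $\hat y_{wu}\le y_{uw}$ and $0\le\hat q_w-\hat y_{wu}\le q_w-y_{uw}$ coordinatewise, and $\deg(w)(1-\sum_R\hat q_{wR})\le100\sum_{u\in N(w)}x_{uw}$.

**Lemma 5.** *In a valid state, we can guess $\bar s$ such that $\sigma^*\in\mathcal K$.*

*Proof.* By (2) and Lemma 4, only (K4) needs an argument. Let $s_R^*$ be the total capacity labeled $R$, and let $n_R$ count the vertices whose forecast has home $R$. Unused capacity contributes at most $\sum s(s-|P|)\le4\psi(\mathcal B^*)$ to $\sum_R\omega_R|s^*_R-n_R|$. Wrongly predicted vertices contribute at most $12\Phi_j$ by (4). So the sum is at most $C\,\mathrm{opt}$ for a constant $C$.

Only $O_\varepsilon(1)$ terms exceed $\varepsilon'^3\mathrm{opt}/C$. Guess these labels and set $\bar s_R=s_R^*$ for them. Set $\bar s_R=n_R$ for all others. ∎

### 5.2 Realizing a Label

Given prices $\alpha_v\ge0$ and edge weights $\beta_{uw}\in[0,1]$, the *value* of a configuration is the weight of the edges inside its bags minus the price of its vertices.

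**Lemma 6.** *Fix $\gamma>0$. Given a label, a profile, prices, and weights, we can find in randomized polynomial time a configuration with that profile. Its value is at least that of any configuration $\{(P_i,s_i)\}$ with the same profile, minus $\gamma\omega\sum_i\operatorname{dist}(P_i)$, where $\omega$ is the scale of the label.*

*Proof.* We set up a linear program with a fractional vertex set $z_i$ for each bag. The *basic constraints* say that each vertex is used at most once and that the color capacities are respected. Write $\beta(z)=\sum_{uw\in E}\beta_{uw}z_uz_w$. Guess $\operatorname{dist}(P_i)$ and apply the first case that fits. Here $C_0$ is a large constant.

1. If $\operatorname{dist}(P_i)\le C_0$, guess $P_i$ and fix $z_i$.
2. If $\operatorname{dist}(P_i)\le\gamma\omega/2$, guess the nearest $K_\omega$. Add the linear constraint $\|z_i-\mathbf 1_{K_\omega}\|_1\le\operatorname{dist}(P_i)$, and replace $\beta(z_i)$ by its linearization at $\mathbf 1_{K_\omega}$. The error at any feasible point is at most $\operatorname{dist}(P_i)^2/2$.
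3. Otherwise, let $U$ be the union of the neighborhoods of $t$ random vertices of $P_i$. In expectation, at most $\sum_{v\in P_i}\deg_{P_i}(v)(1-\deg_{P_i}(v)/|P_i|)^t\le|P_i|^2/t$ edges of $P_i$ are not inside $U$. Guess a sample achieving this bound and restrict $z_i$ to $U$. Apply weak regularity to $\beta$ on $U$. Guess the sizes of the intersections of $P_i$ with the resulting sets, and impose them on $z_i$. As $|U|\le t\Lambda\omega$, suitable constant parameters give $\beta(z_i)\ge\beta(P_i)-\gamma^2\omega^2/4$.

Maximize the sum of the linearizations minus the prices, and take an optimal extreme point. Its true value falls short of the target by at most $\frac12\gamma\omega\sum_i\operatorname{dist}(P_i)$.

The basic constraints define a product of integral transportation polytopes, one per color. We added a constant number $t'$ of constraints, independent of $C_0$. Our point therefore lies in a face of the product of dimension at most $t'$.

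Suppose a color has $a\ge1$ fractionally assigned vertices. Counting a slack variable for each vertex, it has at least $2a$ fractional variables, subject to at most $a+j$ tight constraints. It contributes dimension at least $\max(1,a-j)$. So at most $(j+1)t'$ vertices are fractional in total.

Deleting them loses at most $(j+1)t'\Lambda\omega\le\gamma\omega C_0/2$. This happens only if some $\operatorname{dist}(P_i)$ exceeds $C_0$. ∎

A *cut* is an inequality that the current point $\sigma$ violates. It is *sound* if $\sigma^*$ satisfies it.

**Lemma 7.** *Given $\sigma\in\mathcal K$, we can find either a sound cut or, for each label $R$, a distribution over configurations whose profile has law $\pi_R$. In the second case, the marginals $q^\circ,y^\circ$ satisfy*

$$\sum_{v,R}\omega_v(q^\circ_{vR}-q_{vR})^++\sum_{uw,R}(y_{uw,R}-y^\circ_{uw,R})^+\le3\varepsilon'\mathrm{opt}.\tag{5}$$

*Proof.* The left side of (5) is the maximum of the payoff $\langle\alpha,q^\circ-q\rangle+\langle\beta,y-y^\circ\rangle$ over $\alpha_{vR}\in[0,\omega_v]$ and $\beta_{uw,R}\in[0,1]$. Run online gradient ascent on this box. In each round, apply Lemma 6 with $\gamma=\varepsilon'/10$ to all labels and profiles, obtaining values $\mathrm{val}_{R,\mathbf s}$. By (3), $\sigma^*$ satisfies

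$$\langle\beta,y\rangle-\langle\alpha,q\rangle-\sum\pi_{R,\mathbf s}\mathrm{val}_{R,\mathbf s}\le\varepsilon'\mathrm{opt}.$$

If the left side exceeds $2\varepsilon'\mathrm{opt}$ at $\sigma$, this is a sound cut. Otherwise, mixing the configurations according to $\pi$ gives payoff at most $2\varepsilon'\mathrm{opt}$. Once the average regret is at most $\varepsilon'\mathrm{opt}$, the average of these mixtures satisfies (5). ∎

### 5.3 Resolving Conflicts

From now on, the *home of $v$* is the home $h$ of $q_v$, and its *excess* is $e_v=q_{vh}-\frac12$. Put $e_v=0$ if there is no home.

Each label independently samples a configuration and *claims* its vertices. It also draws a uniform time $\tau_R\in[0,1]$. We draw one further uniform number $\vartheta\in[0,1]$. Vertex $v$ is *loyal* if

$$\vartheta<t_v:=\tfrac65e_v .$$

The order $\prec_v$ sorts the labels by time, except that a loyal vertex puts its home first. Each vertex stays with the first label that claims it.

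For an edge $uw$, write

$$y_R=y_{uw,R},\quad y=\sum_Ry_R,\quad x=1-y,\quad A_R=q_{uR}-y_R,\quad B_R=q_{wR}-y_R.$$

With probabilities conditioned on $\vartheta$ and $\tau_R$, let

$$\mu_{RR'}=y_{R'}\Pr[R'\prec_uR\text{ or }R'\prec_wR]+A_{R'}\Pr[R'\prec_uR]+B_{R'}\Pr[R'\prec_wR],$$

$$\operatorname{loss}(uw)=2\sum_Ry_R\Big(1-\mathbb E\prod_{R'\ne R}(1-\mu_{RR'})^+\Big).$$

**Lemma 8.** *The distributions of Lemma 7 yield a fair clustering with probability at least $1-\varepsilon$. Conditioned on success, its expected cost is at most $(1+O(\varepsilon))\big(\mathrm{opt}+\sum_{uw\in E}\operatorname{loss}(uw)\big)$.*

*Proof.* Given $\vartheta$ and $\tau_R$, the labels $R'\neq R$ act independently. The probability that $R'$ claims an endpoint at which it precedes $R$ is at most $\mu_{RR'}$, up to the errors in (5). An error at $v$ affects fewer than $\Lambda\omega_v$ edges. By (1), the resulting disjoint bags have expected cost at most $\operatorname{cost}(\sigma)+\sum\operatorname{loss}(uw)+O(\varepsilon\,\mathrm{opt})$.

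It remains to bring the total capacity down to $n$. Let $S_\omega$ be the expected capacity of scale $\omega$. Let $\omega^*$ be the least scale with $\sum_{\omega\le\omega^*}\omega S_\omega\ge\varepsilon'\mathrm{opt}$. Discard all bags of smaller scale, or all bags if there is no such scale. Discarding a bag costs at most $\Lambda\omega s$, so the expected increase is at most $\varepsilon\,\mathrm{opt}$.

Let $X$ be the remaining capacity, and let $X'$ be the capacity of scale above $\omega^*$. By (K4), both have variance at most $\varepsilon'^3(\mathrm{opt}/\omega^*)^2$. Moreover, $\mathbb EX\le n$ and $\mathbb EX'\le n-\varepsilon'\mathrm{opt}/\omega^*$. By Chebyshev's inequality, $X'\le n$ with probability at least $1-\varepsilon'$.

In that event, remove capacity $(X-n)^+$ from bags of scale $\omega^*$, in steps of $d$. Each step evicts at most $d$ vertices, so the expected increase is at most $2\Lambda\omega^*\,\mathbb E(X-n)^+\le2\varepsilon\,\mathrm{opt}$. Now apply Lemma 3. As costs are non-negative, conditioning on success loses a factor of at most $1/(1-\varepsilon')$. ∎

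## 6 The Loss of an Edge

Each vertex $w$ has a *target distribution* $\rho_w$. It gives probability $\frac12+2e_w^2$ to the home of $w$, if there is one, and $(1+2e_w)q_{wR}$ to every other label $R$. The remaining probability goes to a fresh label of scale $\omega_w$, private to $w$.

We have $\rho_w(R)\ge\min(q_{wR},\frac12)$ and $f'(z)\le2\min(z,\frac12)$. Since $2a(1-b)+2b(1-a)\le1$ for $a,b\le\frac12$, any two vertices satisfy

$$(1-\rho_w(R))f'(q_{uR})+(1-\rho_u(R))f'(q_{wR})\le1.\tag{6}$$

For an edge $uw$, the *gain* at $u$ from moving the bags through $w$ is

$$g_u=\sum_R\rho_w(R)\,F(q_u-y_{uw}+y\mathbf 1_R)-F(q_u).$$

The gain $g_w$ is defined symmetrically. Let $\nu=\nu_{uw}=1-\max_Ry_R$.

**Lemma 9.** *There is an absolute constant $\delta_0>0$ such that every edge satisfies*

$$\mathcal E:=\operatorname{loss}(uw)-g_u-g_w-x\le-\delta_0(x+\nu^2).$$

The rest of this section proves the lemma.

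### 6.1 Preparations

First suppose $y\le\frac14$. With probability at least $\frac25$, neither endpoint is loyal, and then $\sum_{R'}\mu_{RR'}\le2\tau_R$. So $\operatorname{loss}(uw)\le1.8y$. Convexity and (6) give $g_u+g_w\ge-y$. Hence $\mathcal E\le-0.05$. From now on, $y\ge\frac14$.

We may assume $\sum_RA_R=\sum_RB_R=x$. To arrange this, spread the missing mass of $q_u$ and of $q_w$ over many private dummy labels. This cannot decrease the loss, and it changes the gains arbitrarily little.

Suppose $\alpha_i,\beta_i\ge0$, $\alpha_i+\beta_i\le\mu_i$, and $\sum\alpha_i\le1$. Then

$$\prod_i(1-\mu_i)^+\ge1-\sum_i\mu_i+\sum_{i\ne i'}\alpha_i\beta_{i'}.\tag{7}$$

Indeed, the right side equals $(1-\sum\alpha_i)(1-\sum\beta_i)-\sum(\mu_i-\alpha_i-\beta_i+\alpha_i\beta_i)$, which is non-positive if $\sum\beta_i>1$. Otherwise, start from $\prod(1-\alpha_i)(1-\beta_i)$ and lower its factors one at a time.

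We apply (7) to each $R$ in the definition of the loss, and call the total contribution of its last sum the *rebate*.

For the endpoint $u$ with home $h$, write

$$e=e_u,\quad t=t_u,\quad\eta=y-y_h,\quad A=A_h,\quad A_0=x-A.$$

Then $\eta+A_0=\frac12-e$, and

$$tq_{uh}=e-\phi(e),\qquad\text{where }\phi(e)=\tfrac25e(1-3e).$$

For $w$ we use $B$ and $B_0$. A sum over *ends* adds an expression for $u$ and its counterpart for $w$. Terms that refer to a home are omitted for an endpoint without one.

We now evaluate $2\sum_{R\ne R'}y_R\,\mathbb E\mu_{RR'}$. The $A$-terms contribute $xy-\sum_Ry_RA_R+t(\eta A-y_hA_0)$, and the $B$-terms are symmetric. The $y$-terms contribute $D:=y^2-\sum_Ry_R^2$, plus $2y_Ry_{R'}$ for each pair of labels that $u$ and $w$ order differently. In expectation, the latter amounts to at most $\sum_{\rm ends}ty_h\eta-T$. Here $T=2\min(t_u,t_w)y_h\eta$ if $u$ and $w$ have the same home, and $T=0$ otherwise.

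Put $I(a,a')=f(a+a')-f(a)-f(a')\ge0$. Then

$$g_u=f(y)-\sum_Rf(y_R)+\sum_R\big(\rho_w(R)I(y,A_R)-I(y_R,A_R)\big).$$

Altogether,

$$\mathcal E\le\sum_{\rm ends}\Big(b+\sum_Rc_R+tq_{uh}\eta-ty_hA_0\Big)-T-\text{rebate},\tag{8}$$

where

$$b=x(y-\tfrac12)+\tfrac D2-f(y)+\sum_Rf(y_R),\qquad c_R=I(y_R,A_R)-y_RA_R-\rho_w(R)I(y,A_R).$$

Let $\bar y=\min(y,\frac12)$ and $\xi=\frac12-\bar y$. The definition of $f$ gives

$$f(y)=y-\tfrac13+\tfrac23x\xi,\qquad I(y,a)\ge\tfrac43\bar y\min(a,\tfrac12)\quad\text{for }0\le a\le x.\tag{9}$$

It also gives $I(y_R,A_R)=\frac43y_RA_R$ whenever $R$ is not the home of $u$.

### 6.2 Edges Without a Majority Label

Assume $y_R\le\frac12$ for all $R$. We show $\mathcal E\le-\Omega(1)$. In this case

$$3b=x(y-\tfrac12)-\tfrac D2-2x\xi .$$

If $y\ge\frac12$, then $D\ge y-\frac12$ and so $3b\le-(y-\frac12)^2$. Thus $b\le0$ always, and $b\to0$ forces $y\to\frac12$ and $D\to0$.

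**Step 1: The rebate.** In (7), let $\alpha$ be the $y$-term of $\mu$ and let $\beta$ be the other two terms. For distinct labels $R,R',R''$, the product $y_Ry_{R'}A_{R''}$ then has coefficient at least $2\Pr[R''\text{ is not last among the three in }\prec_u]$.

This is at least $\frac43$, except when $u$ is loyal and $h\in\{R,R'\}$, where it is 1. The term $ty_hA_0$ in (8) covers the exception. Define

$$S_u=\tfrac43\sum_{\{R,R'\}}y_Ry_{R'}(x-A_R-A_{R'}),\qquad \Gamma_u=\sum_R(\rho_w(R)-y_R)I(y,A_R),$$

$$N_u=I(y_h,A)-y_hA-y_hI(y,A)+tq_{uh}\eta .$$

All terms of $S_u$ and $\Gamma_u$ are non-negative. For labels other than the home of $u$, we have $\frac13y_RA_R\le y_RI(y,A_R)$ by (9). Therefore

$$\mathcal E\le\sum_{\rm ends}(b+N_u-\Gamma_u-S_u)-T.\tag{10}$$

**Step 2: Distributing the savings.** If $u$ has home $h$, put

$$r=\tfrac12-y_h,\qquad\check e=\min(e,y_h,\tfrac14),\qquad C_u=\tfrac43\check e\,\eta\min(x,y).$$

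We claim that $\sum_{\rm ends}C_u\le\sum_{\rm ends}(\Gamma_u+S_u)+T$. Allocate three amounts to $u$.

- From $\Gamma_w$, take the part due to $\rho_u(R)-q_{uR}\ge2ey_R$ for $R\ne h$. It is at least $\frac83\bar y\check e\sum_{R\ne h}y_R\min(B_R,\frac12)$.
- From $S_w$, take the pairs containing $h$. They give at least $\frac83\bar y\check e\sum_{R\ne h}y_R(x-B_h-B_R)$.
- From $\Gamma_u$, take $(\min(q_{wh},\frac12)-y_h)I(y,A)$. Since $\min(A,\frac12)\ge r+\check e$ and $\eta\le\frac12$, this is at least $(\frac83\bar y\check e\eta+\frac43\bar yr)\min(B_h,r)$.

The allocations to $u$ and $w$ are disjoint. As $x-(B_R-\frac12)^+\ge\min(x,\frac12)$, the amount allocated to $u$ is at least

$$C_u-\tfrac83\bar y\check e\eta(B_h-r)^++\tfrac43\bar yr\min(B_h,r).$$

This proves the claim unless $B_h>r$, that is, unless the homes coincide.

If they do, say $e_w\le e_u\le\frac12-\eta$. The two subtracted terms total at most

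$$\tfrac83\bar y\eta e_w(\tfrac14+e_u)\le2\bar y\eta e_w(1-\tfrac43\eta).$$

We have $T+\frac83\bar yr^2\ge2\bar y\big((1-2r)\eta e_w+\frac43r^2\big)$ available. This suffices because $2r\eta\le r^2+\eta^2$.

**Step 3: One endpoint.** We show $b+N_u-C_u\le-\Omega(e^2)$. Put $\bar e=\frac12-e$ and $\kappa=\frac12-2e$.

First let $A\le\frac12$. Then $e\le y_h$, and

$$I(y_h,A)=\tfrac43y_hA+\tfrac23e\bar e,\qquad I(y,A)=A-\tfrac23A^2-\tfrac23x\xi .$$

Substituting $A=r+e$, $\eta=\bar e-A_0$, and $x=A+A_0$ verifies the identity

$$x(y-\tfrac12)-y_h\eta+2e\bar e-2y_hA(1-A)+3\eta e=\eta x-\kappa^2-2r(\tfrac12-A)^2+A_0(\kappa-e-2r).$$

Since $D/2\ge y_h\eta$, it follows that

$$3(b+N_u)\le\eta x-\kappa^2+A_0(\kappa-e-2r)-3\eta\phi(e)-2(1-y_h)x\xi .$$

Next, $\eta x-3C_u\le\kappa^+\eta+\xi\eta(1+4\check e)$, and $4\check e\eta\le\frac14$. If $\xi>0$, then $2(1-y_h)x\ge\frac12+\eta$. Using $\eta+A_0=\bar e$, we obtain

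$$3(b+N_u-C_u)\le U(e)-2rA_0-\tfrac\xi4,\qquad U(e)=\kappa^+\bar e-\kappa^2-\bar e\min(e,3\phi(e)).\tag{11}$$

For $e\le\frac14$, we have $U(e)=\max\{-e^2,\ e(-0.1+e-3.6e^2)\}$, and the last bracket is at most $-0.03$. For $e\ge\frac14$, we have

$$U(e)=-\kappa^2-3\bar e\phi(e)=-\tfrac14+1.4e-e^2-3.6e^3.$$

This is negative on $[\frac14,\frac13]$ by the first expression and decreasing afterwards by the second. So $U(e)\le-\Omega(e^2)$.

Now let $A=\frac12+X$ with $0<X\le\xi$, so that $e=y_h+X$. Compare with the parameters $A'=\frac12$, $A_0'=A_0+X$, and $e'=y_h$. The values of $b$, $C_u$, and both $I$-terms are the same. The value $N_u$ exceeds its counterpart by at most

$$X\big(\eta(0.6+2.4e)-y_h\big)\le X(0.34-y_h),$$

where we used $\eta\le\frac12-e$. By (11),

$$3(b+N_u-C_u)\le U(y_h)-(1-2y_h)X-\tfrac X4+3X(0.34-y_h)\le U(y_h)-\tfrac X5\le-\Omega(e^2).$$

**Step 4: A uniform margin.** Steps 1–3 give $\mathcal E\le-\Omega(e_u^2+e_w^2)$. We also have $N_u\le2e_u$: use the formulas of Step 3 and (9) if $A\le\frac12$, and $I(y_h,A)\le y_h\le e$ otherwise. So (10) gives $\mathcal E\le2b+2e_u+2e_w$.

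It remains to consider sequences of parameters along which $e_u,e_w,b\to0$. Then $y\to\frac12$ and $D\to0$. Hence some label $R_0$ has $y_{R_0}\to\frac12$ and $A_{R_0},B_{R_0}\to0$.

We choose a different rebate here. Apply (7) to $R_0$ with the $A$-terms as $\alpha$ and the $B$-terms as $\beta$. The rebate is $\frac13(\frac14-\sum_RA_RB_R)-o(1)$. By (9), also $\Gamma_u\ge\frac23\sum_RA_RB_R-o(1)$. Thus (8) gives $\mathcal E\le-\frac1{12}+o(1)$, which completes this case.

### 6.3 Edges With a Majority Label

Now let $y_h=\frac12+e_0$ with $e_0>0$. Then $h$ is the home of both endpoints. Assume $A\ge B$ and put $\Delta=A-B$. We have

$$e_u=e_0+A,\quad e_w=e_0+B,\quad B_0=A_0+\Delta,\quad\nu=\tfrac12-e_0=A_0+\Delta+B+\eta .$$

We bound the terms of (8) in three groups.

**Home terms.** Since $\sum_{R\ne h}y_R^2\le\eta^2$, we have $b\le xe_0-\eta^2/3$. Also,

$$c_h=(\tfrac12-2e_w^2)(A-\tfrac23A^2)-y_hA\le-e_0A-\tfrac13A^2-\tfrac43e_w^2A.$$

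With $d_u=e_0-t_uy_h\le\phi(e_0)$, this gives

$$b+c_h-t_uy_hA_0\le d_uA_0-\tfrac13\eta^2-\tfrac13A^2-\tfrac43e_w^2A.$$

The symmetric bound holds for $w$.

**Loyalty terms.** We have

$$\eta(t_uq_{uh}+t_wq_{wh})-T=\eta(0.6\Delta+1.2\Delta^2+2.4e_wA)\le1.2\eta\Delta+0.6\eta B+1.2e_w^2A.$$

The inequality uses $2\eta e_w\le\eta^2+e_w^2$ and $\Delta^2+\eta A\le A/2$.

**Other labels and the rebate.** For $R\ne h$, apply (7) with the $y_h$-term as $\alpha$, and with the $A$- and $B$-terms of the non-home labels as $\beta$. For $R=h$, use the $y$- and $A$-terms as $\alpha$ and the $B$-terms as $\beta$. With all sums over $R\ne h$, the rebate is at least

$$\frac{y_h(2+t_w)}3\sum y_R(A_0-A_R)+\frac{y_h(4-t_w)}3\sum y_R(B_0-B_R)+\frac{2y_h(1-t_u)}3\Big(A_0B_0-\sum A_RB_R\Big).$$

The first two coefficients are at least $\frac13$ and $0.56$. The third equals $\frac23(\frac12+d_u)$ and is at most $\frac23$.

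At $u$, we have $c_R\le-\frac13y_RA_R-\frac23A_RB_R$, because $\rho_w(R)\ge y_R+B_R$. At $w$, the corresponding term is at most $-\ell y_RB_R$ with $\ell=(1+2\Delta)(1-\frac23B_0)-\frac13$, because $\rho_u(R)\ge(1+2\Delta)y_R$. The product $\ell B_0$ is increasing in $B_0\in[\Delta,\frac12]$, so it is at least $\frac23\Delta$. In total, this group contributes at most

$$-\tfrac13\eta A_0-0.56\,\eta\Delta-\tfrac23(\tfrac12+d_u)A_0B_0 .$$

**Conclusion.** Adding the three groups gives

$$\mathcal E\le d_uA_0(1-\tfrac23B_0)+d_wB_0-\tfrac2{15}e_w^2A+Q_0,\tag{12}$$

$$Q_0=-\tfrac13(A_0B_0+\eta A_0+A^2+B^2+2\eta^2)+0.64\,\eta\Delta+0.6\,\eta B.$$

We have $\phi(e_0)\le\nu/9$, since $\frac65e^2-\frac{23}{45}e+\frac1{18}$ has negative discriminant. Hence $\mathcal E\le Q:=Q_0+(A_0+B_0)\nu/9$. Expanding,

$$Q\le-\tfrac19A_0^2+\tfrac29A_0B-\tfrac29\Delta^2-\tfrac59\Delta B-\tfrac23B^2-\tfrac23\eta^2+\eta(0.76\Delta+0.6B).$$

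Now use $\frac29A_0B\le\frac1{18}A_0^2+\frac29B^2$, and $\eta z\le0.66\eta^2+z^2/2.64$ for $z=0.76\Delta+0.6B$. This yields

$$Q\le-\tfrac1{18}A_0^2-0.003\Delta^2-0.3B^2-0.006\eta^2\le-\Omega(\nu^2).$$

If $\nu\ge0.1$, we are done because $x\le\nu$. If $\nu<0.1$, then $e_0>0.4$ and $\phi(e_0)\le-0.032$. In that case (12) gives $\mathcal E\le-x/50+Q_0\le-x/50+Q$. This proves Lemma 9. ∎

## 7 The Algorithm

### 7.1 Moves

Fix $\sigma\in\mathcal K$. We use two types of moves.

- **Type 1.** Every vertex $w$ is a *candidate*, every bag containing $w$ is *movable* for it, and $\rho_w$ is as in Section 6.
- **Type 2.** The candidates are the calm vertices $w$ that have a home $h(w)$. A bag containing $w$ is movable for it if it is small for $w$. The distribution $\rho_w$ is concentrated on $h(w)$.

In both types, $1-\rho_w(R)\le2(1-q_{wR})$, and $\rho_w(R)\le2q_{wR}$ unless $R$ is fresh.

For $u\in N(w)$, let $\tilde y_{wu}$ be $y_{uw}$ in type 1 and $\hat y_{wu}$ in type 2. Let $\tilde y_{ww}$ be $q_w$ or $\hat q_w$, respectively. Put

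$$q_u^{w\to R}=q_u-\tilde y_{wu}+\|\tilde y_{wu}\|_1\mathbf 1_R.$$

For a second vector $\sigma'$ with primed coordinates, define the affine function

$$J(\sigma')=\sum_{w\text{ candidate}}\ \sum_R\rho_w(R)\sum_{u\in N[w]}\Big(\operatorname{pen}(q_u,q'_u)-\operatorname{pen}\big(q_u^{w\to R},(q'_u)^{w\to R}\big)\Big)-\operatorname{ch}(\sigma').$$

The *charge* is $\operatorname{ch}(\sigma')=\psi(\sigma')$ in type 1. In type 2 it is

$$\operatorname{ch}(\sigma')=\sum_{w\text{ candidate}}\ \sum_{u\in N(w)}\ \sum_{R\ne h(w)}\big(\tfrac32\hat q'_{wR}-\hat y'_{wu,R}\big).$$

Call $\sigma$ *stable* if $J(\sigma)<\varepsilon\,\mathrm{opt}$ for both types.

**Lemma 10.** *There is an absolute constant $\delta>0$ such that, for small enough $\varepsilon$, every stable $\sigma\in\mathcal K$ has $\sum_{uw\in E}\operatorname{loss}(uw)\le(1-3\delta)\mathrm{opt}$.*

*Proof.* At $\sigma'=\sigma$, the bracket in $J$ equals $F(q_u^{w\to R})-F(q_u)$. For $u=w$, it is non-negative by convexity. Let $Z=\sum_{uw\in E}(x_{uw}+\nu_{uw}^2)$. Stability for type 1 gives $\sum_{uw}(g_u+g_w)\le\psi+\varepsilon\,\mathrm{opt}$. By Lemma 9 and (K2),

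$$\sum\operatorname{loss}(uw)\le\chi+\psi+\varepsilon\,\mathrm{opt}-\delta_0Z\le(1+2\varepsilon)\mathrm{opt}-\delta_0Z.\tag{13}$$

We need a second bound for small $Z$. Considering only the largest $y_R$ shows $\operatorname{loss}(uw)\le6\nu_{uw}$. We bound $\sum\nu_{uw}$ over three classes of edges.

By Lemma 4, only $O(\mathrm{opt})$ edges have no calm endpoint. By Cauchy–Schwarz, they contribute $O(\sqrt{Z\cdot\mathrm{opt}})$. Edges with an endpoint that has no home satisfy $\nu\ge\frac12$, so they contribute at most $2Z$.

Every other edge has an endpoint $w$ that is a candidate of type 2. Put $a_w=\sum_{R\ne h(w)}\hat q_{wR}$ and $a_{wu}=\sum_{R\ne h(w)}\hat y_{wu,R}$. By (K5), $a_{wu}\ge a_w-x_{uw}$.

If $\nu_{uw}\le\frac18$, then $h(w)$ is also the home of $u$, and the move raises $F(q_u)$ by at least $(1-f'(\frac18))a_{wu}=\frac56a_{wu}$. Including its charge, the pair $(w,u)$ then contributes at least $\frac{11}6a_{wu}-\frac32a_w\ge\frac13a_w-2x_{uw}$ to $J(\sigma)$. If $\nu_{uw}>\frac18$, it contributes at least $\frac13a_w-3\ge\frac13a_w-192\nu_{uw}^2$.

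Stability for type 2 thus gives $\sum_wa_w\deg w=O(Z+\varepsilon\,\mathrm{opt})$. Moreover,

$$\nu_{uw}\le x_{uw}+a_w+\Big(1-\sum_R\hat q_{wR}\Big).$$

By (K5), the third class also contributes $O(Z+\varepsilon\,\mathrm{opt})$. Altogether,

$$\sum\operatorname{loss}(uw)=O\big(\sqrt{Z\cdot\mathrm{opt}}+Z+\varepsilon\,\mathrm{opt}\big).$$

This is at most $\mathrm{opt}/2$ if $\varepsilon$ and $Z/\mathrm{opt}$ are below some absolute constant $\delta_1$. If $Z\ge\delta_1\mathrm{opt}$, the claim follows from (13) for $\varepsilon\le\delta_0\delta_1/4$. ∎

### 7.2 Improving the Forecast

A *round* of a given type and rate $\lambda\le1$ produces a state of level $j+1$. Each candidate $w$ independently becomes a *pivot* with probability $\lambda/\omega_w$ and draws a target from $\rho_w$. Pivots that share their target with another pivot are cancelled.

The new forecast $p_u^{\rm new}$ is $q_u^{w\to R}$, where $w$ is the first uncancelled pivot of scale $\omega_u$ in $N[u]$ and $R$ is its target. If there is no such pivot, it is $q_u$.

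In the analysis, we also relabel $\mathcal B^*$. A bag that is movable for an uncancelled pivot takes the target of the first such pivot. Each label gains at most one bag, so this is a labeling of level $j+1$. Let $\sigma^{\rm new}$ be its vector.

**Lemma 11.** *In a valid state,*

$$\mathbb E\,\Phi(p^{\rm new},\sigma^{\rm new})\le\Phi(q,\sigma^*)-\lambda J(\sigma^*)+O_\varepsilon(j\lambda^2\mathrm{opt}).$$

*Proof.* Call $w$ *relevant* for $u$ if it has scale $\omega_u$ and lies in $N[u]$ or in the bag of $u$. There are fewer than $2\Lambda\omega_u$ such vertices. Let $\ell(u)$ be the label of the bag of $u$, and put $a_u=1-q_{u\ell(u)}$. If $u$ is in no bag, put $a_u=1$. Applying (4) to $\sigma$ and $\sigma^*$ gives $\sum_u\omega_ua_u\le12\Phi_j$.

First add up the effects that the pivots would have in isolation. The weight $\omega_u$ cancels against the probability $\lambda/\omega_w$. The pairs with $u\in N[w]$ give exactly $-\lambda$ times the triple sum in $J(\sigma^*)$.

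A non-neighbor $u$ in a movable bag of $w$ keeps its forecast. Its penalty rises by at most $(1-\rho_w(\ell(u)))f'(q_{u\ell(u)})$ in expectation over the target. These terms sum to at most $\operatorname{ch}(\sigma^*)$, by (6) in type 1 and by the definition of small bags in type 2. So the isolated effects total at most $-\lambda J(\sigma^*)$.

The true change at $u$ differs from the sum of the isolated effects only if a relevant pivot has a *partner*, meaning another pivot that is relevant or has the same target. Given a pivot and its target, (K1) bounds the probability of a partner by $2\Lambda\lambda(1+j)$.

All penalties are at most 2, and they are $O(a_u)$ as long as the relevant pivots have target $\ell(u)$. So each relevant pivot with a partner accounts for an error of $O(a_u)$, plus $O(1)$ if its target is not $\ell(u)$. The expected weighted error is therefore

$$O_\varepsilon(j\lambda^2)\sum_u\ \sum_{\substack{w\text{ candidate,}\\ \text{relevant for }u}}\big(a_u+1-\rho_w(\ell(u))\big).$$

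If $w$ is in the bag of $u$, then $1-\rho_w(\ell(u))\le2a_w$. Otherwise, $uw$ is an edge counted by $\chi(\mathcal B^*)$, or $w=u$ and $a_u=1$. So the double sum is $O_\varepsilon(\mathrm{opt})$. ∎

### 7.3 Proof of Theorem 1

Choose $\lambda_j=c_\varepsilon/j$, with $c_\varepsilon>0$ so small that the error in Lemma 11 is at most $\lambda_j\varepsilon\,\mathrm{opt}/4$. Put

$$\Phi_1=50\,\mathrm{opt},\qquad\Phi_{j+1}=\Phi_j-\lambda_j\varepsilon\,\mathrm{opt}/8.$$

The harmonic series diverges, so $\Phi_j$ becomes negative after $O_\varepsilon(1)$ levels. States with a negative threshold are never valid, and we ignore them.

**The initial state.** Take one label for each non-empty set $K_\omega$ with $K\in\mathcal H$, and one spare label of scale $\omega_v$ for each vertex $v$. The forecast of $v\in K_\omega$ is concentrated on the label of $K_\omega$.

Match $O\in\mathcal O$ with $K\in\mathcal H$ if $|O\triangle K|<|O|/4$. This is a matching, since each of the two sets contains a majority of the other. Give the bag of a matched $O$ the label of $K_\omega$, where $\omega$ is its scale, provided this set is non-empty. Give every other bag the spare label of one of its vertices.

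A vertex has penalty at most 1. It has penalty 0 unless it is misplaced or its two clusters are not matched. A vertex of the latter kind that is not misplaced has $\omega_v\le|\mathcal O[v]|\le4D_v$. By (2), the total is at most $43\,\mathrm{opt}$, so this state of level 1 is valid.

**Processing a state.** For each guess in Lemma 5, run the ellipsoid method on $\mathcal K$. At a queried point $\sigma\in\mathcal K$, proceed as follows.

1. If $\sigma$ is stable, apply Lemma 7. If it returns a cut, continue with that cut. Otherwise, run Lemma 8 polynomially often, record the clusterings, and end this run.
2. If $J(\sigma)\ge\varepsilon\,\mathrm{opt}$ for some type, perform polynomially many independent rounds of that type with rate $\lambda_j$. Process each resulting state recursively. Then continue with the cut

$$\Phi(q,\sigma')-\lambda_jJ(\sigma')\ge\Phi_j-\lambda_j\varepsilon\,\mathrm{opt}/2.\tag{14}$$

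The point $\sigma$ violates (14), because $\Phi(q,\sigma)\le\Phi(p,\sigma)\le\Phi_j$. The recursion has polynomial branching and constant depth. We output the cheapest recorded clustering, or $\{V\}$ if there is none.

**Correctness.** We show by downward induction on the level that processing a valid state records a clustering of cost at most $(2-\delta)\mathrm{opt}$ with high probability. Consider the guess for which $\sigma^*\in\mathcal K$.

Suppose some cut (14) is not sound. Then Lemma 11 bounds the expectation of $\Phi(p^{\rm new},\sigma^{\rm new})$ by $\Phi_j-\lambda_j\varepsilon\,\mathrm{opt}/4$. This random variable is non-negative and $\Phi_j\le50\,\mathrm{opt}$. By Markov's inequality, each round yields a valid state with constant probability, and the induction hypothesis applies.

Otherwise, $\sigma^*$ is never cut off, so the run ends by rounding a stable point. By Lemmas 8 and 10, the conditional expected cost is at most $(2-2\delta)\mathrm{opt}$ for small enough $\varepsilon$. By Markov's inequality, one of the repetitions costs at most $(2-\delta)\mathrm{opt}$ with high probability. ∎

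## 8 Relaxed Fairness

Lemma 3 uses that, under exact fairness, removing fair sets leaves a fair or empty remainder. With relaxed bounds, each color can instead impose its own arithmetic constraint on the cluster sizes.

*Proof of Theorem 2.* We reduce from Independent Set on graphs of maximum degree 3, which is NP-hard [22]. Let the instance have vertices $1,\dots,T$ and ask for an independent set of size $K\le T$.

Assign distinct odd primes $r_e=\operatorname{poly}(T)$ to its edges, and let $L$ be the cube of the largest one. For each vertex $i$, multiply the primes of its edges by a power of 2 to obtain $a_i\in[L,2L)$. Then $r_e$ divides $a_i$ if and only if $i\in e$.

Put $a=\sum_ia_i$ and $n=Ma+K$, where $M$ is a large power of $T$. The colors are as follows.

| Color | Number of vertices | Allowed share |
|---|---|---|
| clock | $a$ | $[1/(M+1/L),\ 1/M]$ |
| edge $e$ | $1+\sum_i\lceil a_i/r_e\rceil$ | $[1/(Mr_e),\ 1/2]$ |
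| filler | all others | $[1/n,\ 1-1/n]$ |

Each interval contains the global share of its color. The number $Q$ of non-filler vertices is polynomial in $T$ and independent of $M$. The graph consists of disjoint cliques $H_i$ of $Ma_i-Q$ filler vertices. The other $K+TQ$ vertices are isolated.

For $X\subseteq\{1,\dots,T\}$, put $s_i=Ma_i+1$ if $i\in X$, and $s_i=Ma_i$ otherwise. The number of vertices of color $e$ required by clusters of these sizes is

$$\sum_i\Big\lceil\frac{s_i}{Mr_e}\Big\rceil=\sum_i\Big\lceil\frac{a_i}{r_e}\Big\rceil+|X\cap e|.\tag{15}$$

Suppose $X$ is an independent set of size $K$. Extend each $H_i$ to size $s_i$, using $a_i$ clock vertices and the required vertices of each edge color. This is possible by (15). Fill the remaining places arbitrarily. The result is relaxed fair and costs $M\cdot\operatorname{poly}(T)$.

Conversely, take a relaxed fair clustering of cost below $M^2/10$. A cluster $C$ with $b$ clock vertices satisfies $Mb\le|C|\le Mb+b/L$, so $|C|\ge M$. Hence some $v\in C$ has $|N[v]\triangle C|<M/5$. This vertex lies in some $H_i$, and different clusters yield different $i$.

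Since $\big||C|-Ma_i\big|<M/2$, we get $b=a_i$ and $|C|\in\{Ma_i,Ma_i+1\}$. The sizes sum to $n$, so every $i$ occurs and exactly $K$ clusters have the larger size. By (15), their indices form an independent set.

The gap is $M/\operatorname{poly}(T)$. For a large enough power $M$, it exceeds $n^{1-\gamma}$, and the number of colors is at most $n^\gamma$. ∎
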